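\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\copr}{\mathbin{\Diamond}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title{A short proof that affine maps preserve \\ the covering property of the lifting region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Basu and Paat on minimal liftings of cut-generating functions: the covering property of the lifting region is invariant under invertible affine transformations. The original proof glues together a piecewise affine map and applies Brouwer's Invariance of Domain theorem. We instead restate the covering property as a condition on a single cone in one more dimension, where the transformation becomes linear and preserves the condition. The only topological fact needed is that a line is connected. The proof uses no lattice structure and no maximality, so it applies to every set $S$ and every $S$-free polyhedron with the origin in its interior. We also include brief proofs that coproducts and limits preserve the covering property.
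\end{abstract}

\section{Introduction}

\paragraph{Cut-generating functions and their liftings.}
Fix a nonempty closed set $S\subseteq\R^n\setminus\{0\}$. Two functions $\psi,\pi:\R^n\to\R$ form a \emph{cut-generating pair} for $S$ if
\[
\sum_{i=1}^k r_ix_i+\sum_{j=1}^\ell p_jy_j\in S
\quad\Longrightarrow\quad
\sum_{i=1}^k\psi(r_i)x_i+\sum_{j=1}^\ell\pi(p_j)y_j\ge 1
\]
for all $k,\ell$, all vectors $r_i,p_j\in\R^n$ and all $(x,y)\in\R^k_+\times\Z^\ell_+$. One then calls $\pi$ a \emph{lifting} of $\psi$. The pointwise minimal liftings give the strongest cutting planes.

The usual source of functions $\psi$ is an \emph{$S$-free} polyhedron, that is, one with no point of $S$ in its interior. If the origin is an interior point of such a polyhedron $B$, we write
\begin{equation}\label{eq:B}
B=\{r\in\R^n: a_i\cdot r\le 1\ \ \forall i\in I\},
\qquad
\psi(r)=\max_{i\in I}\,a_i\cdot r,
\end{equation}
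with $I$ finite and nonempty. Most of the literature concerns the intersection $S$ of a translated lattice with a rational polyhedron. Such a set is a \emph{polyhedrally-truncated affine lattice} in the terminology of~\cite{BP}. In that setting, the inclusionwise maximal $S$-free convex sets with nonempty interior are the $S$-free polyhedra with a point of $S$ in the relative interior of each facet; see~\cite{BCCZ} and~\cite[Theorem~1]{BCCCZ}.

\paragraph{The lifting region.}
Let $B$ be $S$-free and given by~\eqref{eq:B}. For $s\in B\cap S$, choose $k\in I$ with $a_k\cdot s=1$. The \emph{spindle} at $s$ is
\[
R(s,B):=\{r\in\R^n:(a_i-a_k)\cdot r\le 0,\ \ (a_i-a_k)\cdot(s-r)\le 0\ \ \forall i\in I\}.
\]
The \emph{lifting region} and the group of periods of $S$ are
\begin{equation}\label{eq:region}
R(S,B):=\bigcup_{s\in B\cap S}R(s,B),
\qquad
W_S:=\{w\in\R^n:S+w=S\}.
\end{equation}
We say that $B$ has the \emph{covering property} if $R(S,B)+W_S=\R^n$.

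The lifting region goes back to Dey and Wolsey~\cite{DW}. For truncated lattices and maximal $B$, Basu, Camp\^elo, Conforti, Cornu\'ejols and Zambelli~\cite{BCCCZ} showed that $R(S,B)$ is the set on which all minimal liftings agree with $\psi$. Minimal liftings are $W_S$-periodic, so the covering property leaves only one of them, namely
\begin{equation}\label{eq:star}
\psi^*(r):=\inf_{w\in W_S}\psi(r-w).
\end{equation}
This explicit formula is the reason for studying the covering property. For general $S$ and $B$ we take~\eqref{eq:region} as the definition of $R(S,B)$.

\paragraph{Statement of Results.}
Basu and Paat~\cite{BP} found three operations that preserve the covering property of maximal $S$-free sets, for $S$ a polyhedrally-truncated affine lattice. Our main purpose is to give a simple proof for the first of them.

\begin{enumerate}
\item The covering property is unchanged when $S$ and $B$ are moved by an invertible affine map that keeps the origin in the interior of $B$ (Theorem~\ref{thm:main}). For translations of a translated lattice, this was proved by Basu, Cornu\'ejols and K\"oppe~\cite{BCK} for simplicial polytopes and by Averkov and Basu~\cite{AB} in general. Both papers compute the volume of the lifting region modulo the lattice. The full statement is~\cite[Theorem~3.1]{BP}. Its proof shows that the translated spindles form a locally finite family, analyzes how they overlap, glues affine maps defined on them into a continuous injection, and applies Invariance of Domain. To our knowledge this is the only earlier proof of the full statement. It is the one outlined in the survey~\cite{BCD}, and its gluing step reappears in~\cite{BDP}.

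The proof given here needs none of these steps and relies on no outside result. It rests on Lemma~\ref{lem:cones}, which expresses the covering property in terms that are invariant under linear maps of $\R^{n+1}$. The set $S$ may be arbitrary, and $B$ need not be maximal.

\item Coproducts preserve the covering property (Theorem~\ref{thm:coproduct}). The argument is that of~\cite[Section~4]{BP}, which extends a result of~\cite{AB}, written more briefly in terms of $\psi$.

\item Limits preserve the covering property (Theorem~\ref{thm:limit}). This was shown in~\cite{AB} for lattice-free polytopes, and in~\cite[Section~5]{BP} for truncated lattices by way of six auxiliary propositions. We give a direct compactness argument that works for every closed $S$.
\end{enumerate}

Several ingredients come from earlier work. The description of spindles behind Lemma~\ref{lem:spindle} is from~\cite[Section~2.2]{BCCCZ}. Conforti, Cornu\'ejols and Zambelli~\cite{CCZ} already studied lifting through cones in $\R^{n+1}$, using one cone for each vector to be lifted. Inequality~\eqref{eq:basic} does the work of the Collision Lemma of~\cite{BP} and of~\cite[Lemma~3.2]{AB}. Identity~\eqref{eq:cone} is a form of a computation in~\cite[Section~3]{BP}, whose proof also ends with a connectedness argument. What we add is the criterion of Lemma~\ref{lem:cones} and its use to prove invariance.

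\section{Preliminaries}

We write $\intr(X)$ for the interior of a set $X$ and $\rec(C)$ for the recession cone of a closed convex set $C$. Sums and differences of sets are Minkowski sums and differences. From now on, $S$ is any nonempty subset of $\R^n$ and $B$ is an $S$-free polyhedron given by~\eqref{eq:B}, unless stated otherwise.

\paragraph{The lifting region in terms of $\psi$.}
The function $\psi$ is continuous, subadditive and positively homogeneous; it may take negative values. Since $\intr(B)=\{r:\psi(r)<1\}$, being $S$-free means that $\psi\ge 1$ on $S$. Hence
\begin{equation}\label{eq:basic}
\psi(r-w)+\psi(s-r)\ \ge\ \psi(s-w)\ \ge\ 1
\qquad\text{for all } r\in\R^n,\ w\in W_S,\ s\in S.
\end{equation}
The covered points are those at which this bound is attained.

\begin{lemma}\label{lem:spindle}
A point $r$ lies in $R(S,B)+W_S$ if and only if there are $w\in W_S$ and $s\in S$ with $\psi(r-w)+\psi(s-r)\le 1$.
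\end{lemma}

\begin{proof}
We show that $x\in R(S,B)$ if and only if $\psi(x)+\psi(s-x)\le 1$ for some $s\in S$. The lemma follows by putting $x=r-w$ and using $S+w=S$.

For $s\in B\cap S$ and $a_k\cdot s=1$, the definition of the spindle says that $x\in R(s,B)$ exactly when $\psi(x)=a_k\cdot x$ and $\psi(s-x)=a_k\cdot(s-x)$. In that case the two values add up to $1$.

Conversely, let $s\in S$ satisfy $\psi(x)+\psi(s-x)\le 1$. Then $\psi(s)\le 1$, so $s\in B\cap S$. For any $k$ with $a_k\cdot s=1$, the inequalities $a_k\cdot x\le\psi(x)$ and $a_k\cdot(s-x)\le\psi(s-x)$ have left sides adding up to $1$ and right sides adding up to at most $1$. Both are therefore equalities, and $x\in R(s,B)$.
\end{proof}

\begin{remark}\label{rem:redundant}
Normally $I$ indexes the facets of $B$. We also allow redundant inequalities in~\eqref{eq:B}, because they arise in limits. Deleting them can only decrease $\psi$, so by Lemma~\ref{lem:spindle} the covering property passes to the description by facets.
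\end{remark}

\section{Affine maps preserve the covering property}

\begin{theorem}[Affine invariance]\label{thm:main}
Let $S\subseteq\R^n$ be nonempty and let $B$ be an $S$-free polyhedron given by~\eqref{eq:B}. Let $T(x)=Mx+m$ be an invertible affine map with $0\in\intr(T(B))$, and put $S'=T(S)$ and $B'=T(B)$. Then
\[
R(S,B)+W_S=\R^n\quad\Longleftrightarrow\quad R(S',B')+W_{S'}=\R^n .
\]
\end{theorem}

Here the $S'$-free polyhedron $B'$ is described by the transformed inequalities $a_i'\cdot r\le 1$, $i\in I$, where
\[
a_i'=\frac{(M^{-1})^{\top}a_i}{c_i},\qquad c_i=1+a_i\cdot M^{-1}m .
\]
Each $c_i$ is positive, because $-M^{-1}m=T^{-1}(0)$ lies in $\intr(B)$. If the $a_i$ give the facets of $B$, then the $a_i'$ give the facets of $B'$. Theorem~3.1 of~\cite{BP} is the case in which $S$ is a polyhedrally-truncated affine lattice and $B$ is maximal.

\paragraph{Upward and downward cones.}
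Consider the cone
\[
K:=\{(r,t)\in\R^n\times\R: a_i\cdot r\le t\ \ \forall i\in I\}.
\]
It is the epigraph of $\psi$, and $\intr(K)=\{(r,t):\psi(r)<t\}$. Place a copy of $K$ at each point of $W_S\times\{0\}$ and a copy of $-K$ at each point of $S\times\{1\}$:
\begin{equation}\label{eq:UD}
\begin{aligned}
U&:=(W_S\times\{0\})+K, &\qquad U_0&:=(W_S\times\{0\})+\intr(K),\\
D&:=(S\times\{1\})-K, &\qquad D_0&:=(S\times\{1\})-\intr(K).
\end{aligned}
\end{equation}
In coordinates,
\begin{equation}\label{eq:coords}
\begin{aligned}
(r,t)\in U&\iff \psi(r-w)\le t &&\text{for some } w\in W_S,\\
(r,t)\in D&\iff \psi(s-r)\le 1-t &&\text{for some } s\in S,
\end{aligned}
\end{equation}
and strict inequalities describe $U_0$ and $D_0$ in the same way. Lemma~\ref{lem:spindle} thus reads
\begin{equation}\label{eq:shadow}
r\in R(S,B)+W_S\iff (r,h)\in U\cap D\ \text{ for some } h\in\R .
\end{equation}
Indeed, take $h=\psi(r-w)$ in one direction, and add the two inequalities in~\eqref{eq:coords} in the other.

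Condition~\eqref{eq:shadow} singles out the vertical direction, which a translation of $S$ and $B$ will tilt. The next lemma removes all reference to that direction.

\begin{lemma}\label{lem:cones}
The polyhedron $B$ has the covering property if and only if
\begin{equation}\label{eq:criterion}
U_0\,\cup\,(U\cap D)\,\cup\,D_0=\R^{n+1}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $B$ has the covering property, and let $(r,t)\in\R^{n+1}$. By~\eqref{eq:shadow} there is an $h$ with $(r,h)\in U\cap D$. By~\eqref{eq:coords}, the point $(r,t)$ lies in $U_0$ if $t>h$, in $U\cap D$ if $t=h$, and in $D_0$ if $t<h$.

Conversely, suppose that~\eqref{eq:criterion} holds, and let $r\in\R^n$. The sets $U_0$ and $D_0$ are open, being unions of open sets. They are disjoint, since a common point would violate~\eqref{eq:basic}. The line $\{(r,t):t\in\R\}$ meets $U_0$ for large $t$ because $0\in W_S$, and it meets $D_0$ for very negative $t$ because $S\ne\emptyset$. As the line is connected, it has a point outside $U_0\cup D_0$. By~\eqref{eq:criterion} this point lies in $U\cap D$, so $r\in R(S,B)+W_S$ by~\eqref{eq:shadow}.
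\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Primes denote the objects built from $S'$ and $B'$. Define an invertible linear map of $\R^{n+1}$ by
\[
L(r,t):=(Mr+tm,\ t).
\]
Then $L(S\times\{1\})=S'\times\{1\}$. The identity $S'+Mw=T(S+w)$ gives $W_{S'}=MW_S$, so $L(W_S\times\{0\})=W_{S'}\times\{0\}$. Finally, for each $i\in I$,
\begin{equation}\label{eq:cone}
a_i'\cdot(Mr+tm)-t=\frac{a_i\cdot r+t(c_i-1)}{c_i}-t=\frac{a_i\cdot r-t}{c_i}.
\end{equation}
Since $c_i>0$, it follows that $L(K)=K'$ and $L(\intr(K))=\intr(K')$.

By~\eqref{eq:UD}, the linear bijection $L$ therefore maps $U,D,U_0,D_0$ onto $U',D',U_0',D_0'$, respectively. So~\eqref{eq:criterion} holds for $S,B$ if and only if it holds for $S',B'$, and Lemma~\ref{lem:cones} gives the theorem.\qed

\section{Coproducts of $S$-free polyhedra}

For $h\in\{1,2\}$, let $S_h\subseteq\R^{n_h}$ be nonempty, and let $B_h$ be an $S_h$-free polyhedron of the form~\eqref{eq:B}, with vectors $a^h_i$, $i\in I_h$, and function $\psi_h$. For $\mu\in(0,1)$, the \emph{coproduct} $\frac{B_1}{\mu}\copr\frac{B_2}{1-\mu}$ of~\cite{BP} is the polyhedron
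\[
B=\{(x_1,x_2):\mu\,a^1_i\cdot x_1+(1-\mu)\,a^2_j\cdot x_2\le 1\ \ \forall i\in I_1,\ j\in I_2\}.
\]
Call a description~\eqref{eq:B} \emph{blocked} if for each inequality some point of $S$ satisfies it with equality and satisfies all the others strictly. Equivalently, the inequalities define distinct facets, each with a point of $S$ in its relative interior. For truncated lattices this is the criterion for maximality recalled in the introduction.

\begin{theorem}\label{thm:coproduct}
The coproduct $B$ is $(S_1\times S_2)$-free. If $B_1$ and $B_2$ are both blocked, then so is $B$. If they both have the covering property, then so does $B$.
\end{theorem}

\begin{proof}
The function of $B$ is $\psi(x_1,x_2)=\mu\psi_1(x_1)+(1-\mu)\psi_2(x_2)$, which is at least $1$ on $S_1\times S_2$. If $s_1$ is tight only for inequality $i$ of $B_1$ and $s_2$ only for inequality $j$ of $B_2$, then $(s_1,s_2)$ is tight only for inequality $(i,j)$ of $B$. This proves the first two assertions.

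For the third, fix $(r_1,r_2)$. Lemma~\ref{lem:spindle} gives $w_h\in W_{S_h}$ and $s_h\in S_h$ with $\psi_h(r_h-w_h)+\psi_h(s_h-r_h)\le 1$. Averaging with weights $\mu$ and $1-\mu$ gives the inequality of that lemma for $\psi$, with $(w_1,w_2)\in W_{S_1\times S_2}$ and $(s_1,s_2)\in S_1\times S_2$.
\end{proof}

\section{Limits of $S$-free polyhedra}

Let $B_\nu=\{r:a_i^\nu\cdot r\le 1\ \forall i\in I\}$, $\nu\in\N$, be polyhedra with a common index set, and let $\psi_\nu$ be their functions. We write $B_\nu\to B$ if $a_i^\nu\to a_i$ for every $i\in I$, where $B$ is given by~\eqref{eq:B}. In this case $\psi_\nu(x_\nu)\to\psi(x)$ whenever $x_\nu\to x$.

\begin{theorem}\label{thm:limit}
Let $S$ be nonempty and closed, and let $C$ be the closure of $\conv(S)$. Suppose that the $B_\nu$ are $S$-free and have the covering property, that $B_\nu\to B$, and that $B\cap C$ is nonempty and bounded. Then $B$ is $S$-free and has the covering property.
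\end{theorem}

The hypothesis on $B\cap C$ holds in the setting of~\cite{BP}, where $S$ is a truncated lattice, $B$ is maximal and $B\cap\conv(S)$ is a polytope. By Remark~\ref{rem:redundant}, the conclusion also holds for the description of $B$ by its facets.

\begin{proof}
Since $\psi_\nu\ge 1$ on $S$, also $\psi\ge 1$ on $S$, so $B$ is $S$-free.

We first note that a sequence $x_\nu\in S$ is bounded if the values $\psi_\nu(x_\nu)$ are bounded above. Otherwise, along a subsequence, $\|x_\nu\|\to\infty$ and $x_\nu/\|x_\nu\|\to d\ne 0$. Then $d\in\rec(C)$ and $\psi(d)\le 0$, so $B\cap C$ contains a ray in direction $d$, a contradiction.

Now fix $r\in\R^n$ and $\bar s\in S$. By Lemma~\ref{lem:spindle} there are $w_\nu\in W_S$ and $s_\nu\in S$ with
\begin{equation}\label{eq:nu}
\psi_\nu(r-w_\nu)+\psi_\nu(s_\nu-r)\le 1 .
\end{equation}
Compare this with~\eqref{eq:basic} for $\psi_\nu$, taking first $(w,s)=(0,s_\nu)$ and then $(w,s)=(w_\nu,\bar s)$. We obtain
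\[
\psi_\nu(r-w_\nu)\le\psi_\nu(r),\qquad \psi_\nu(s_\nu-r)\le\psi_\nu(\bar s-r).
\]
By subadditivity, both $\psi_\nu(\bar s-w_\nu)$ and $\psi_\nu(s_\nu)$ are at most $\psi_\nu(r)+\psi_\nu(\bar s-r)$, which converges. The points $\bar s-w_\nu$ and $s_\nu$ lie in $S$, so both sequences are bounded.

Along a subsequence, $w_\nu\to w$ and $s_\nu\to s$. Since $S$ is closed, so is $W_S$, and hence $w\in W_S$ and $s\in S$. Passing to the limit in~\eqref{eq:nu} and applying Lemma~\ref{lem:spindle} gives $r\in R(S,B)+W_S$.
\end{proof}

\section{Application: Transporting the minimal lifting}

The proof of Theorem~\ref{thm:main} also shows how the function~\eqref{eq:star} changes under $T$.

\begin{prop}\label{prop:transport}
In the setting of Theorem~\ref{thm:main}, suppose that $B$ has the covering property. Then $A(r):=Mr+\psi^*(r)\,m$ is a bijection of $\R^n$, and $(\psi')^*(A(r))=\psi^*(r)$ for all $r$.
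\end{prop}

\begin{proof}
Let $(r,t)\in U\cap D$, with $w$ and $s$ as in~\eqref{eq:coords}. Then $\psi(r-w)\le t$, while~\eqref{eq:basic} gives $\psi(r-v)\ge 1-\psi(s-r)\ge t$ for every $v\in W_S$. Hence $t=\psi^*(r)$. Together with~\eqref{eq:shadow}, this shows that $U\cap D$ is the graph of $\psi^*$. By Theorem~\ref{thm:main} the same reasoning applies to $B'$, so $U'\cap D'$ is the graph of $(\psi')^*$. The map $L$ carries the first graph bijectively onto the second, and $L(r,\psi^*(r))=(A(r),\psi^*(r))$.
\end{proof}

On a translated spindle $R(s,B)+w$ with $a_k\cdot s=1$ we have $\psi^*(r)=a_k\cdot(r-w)$. So $A$ is the piecewise affine map constructed in~\cite{BP}. Its pieces fit together because they all come from the one linear map $L$. Its surjectivity, obtained there from Invariance of Domain, comes here from the fact that a line cannot pass from $D_0$ to $U_0$ without leaving their union.

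For an illustration, take $S=b+\Z$ and $B=[b-1,b]$ with $0<b<1$. Then $U\cap D$ is the zigzag through the points $(z,0)$ and $(z+b,1)$, $z\in\Z$, which is the graph of Gomory's mixed-integer function. For $T(x)=x+m$, the shear $L$ fixes the lower vertices and slides the upper ones by $m$. The zigzag remains a graph exactly when $0<b+m<1$, that is, when the origin is an interior point of $T(B)$.

\end{document}
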